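# Sharp Recovery Thresholds for Graph Canonical Correlation Analysis with Normal Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph canonical correlation analysis (gCCA) selects variables by maximizing a sum of thresholded absolute correlations, divided by a power $\lambda$ of the size of the selected block. For a $k\times k$ biclique of correlations of magnitude $\rho$ in a $p\times p$ cross-correlation matrix, the recovery theorem of Park et al. (2025) asks for $n\rho^2$ of order $(p/k)^2$. We study how far this requirement can be lowered. We assume normal data that are uncorrelated within each dataset, one biclique with $k=\lceil p^\alpha\rceil$, and $n>k$. Under the best tuning, the maximizer of the objective has a sharp threshold for $n\rho^2$. It is an explicit multiple of $\log p$ for $\alpha<1/2$, it is $\sqrt{(2/e)\log p}$ for $\alpha=1/2$, and it is $4(1-\alpha)^2(2\alpha-1)^{-1}\log\log p$ for $\alpha>1/2$. Below the threshold all tunings fail simultaneously. The greedy algorithm for gCCA with $\lambda=1/2$ has the sharp threshold $2(1-\sqrt\alpha)^2\log p$. For $\alpha\le 11/27$, exact maximization with oracle tuning does not improve on it, even in the constant.

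## 1. Introduction

Canonical correlation analysis (Hotelling, 1936) summarizes the dependence between two groups of variables. In multi-omics studies both groups are large, and one must first find the variables that take part. Sparse CCA does this by penalizing the canonical vectors (Witten et al., 2009). Park et al. (2025) proposed gCCA, which searches the thresholded cross-correlation matrix for a dense block. Their Theorem 1 states that a greedy algorithm recovers a $k\times k$ biclique once $n\rho^2$ is of order $(p/k)^2+\log p$. No necessary condition accompanies it, so it is unclear what a sharper analysis, better tuning or a better optimizer could gain.

The gCCA objective has a history in graph mining. For $\lambda=1/2$ it is the density of Kannan and Vinay (1999), studied by Charikar (2000). Other powers were considered for undirected graphs by Yanagisawa and Hara (2016), and Kawase and Miyauchi (2018) gave worst-case approximation ratios. Related extraction rules are used for brain networks (Wu et al., 2022) and for screening (Park, Ye and Chen, 2026). On the statistical side, Butucea et al. (2015) found the sharp threshold for a scan over submatrices of known size with independent entries, and Laha and Mukherjee (2023) studied support recovery in sparse CCA. We know of no sharp threshold for the gCCA objective, which compares blocks of all shapes in a matrix with dependent entries.

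We find this threshold for normal data satisfying the assumptions of Park et al., with one square biclique of correlations of equal magnitude. Three competitors determine the answer: the whole matrix, the large null entries of one row, and one row of the biclique. We call a block with one row a *star*. The competition gives three scales, $\log p$, $\sqrt{\log p}$ and $\log\log p$, and we obtain the constant on each. For the greedy algorithm with $\lambda$ bounded away from one, we show that $(p/k)^2$ can be replaced by a multiple of $\log p$ and by nothing of smaller order.

Two ingredients have precedents. A competition between a star and the whole graph also governs the top eigenvalue of a sparse random graph (Krivelevich and Sudakov, 2003). The optimization over cut-offs, and the expression $(1-\sqrt\alpha)^2$, are familiar from sparse mixture detection (Donoho and Jin, 2004).

Section 2 describes the procedures. Section 3 gives the assumptions and results, and Section 4 evaluates the constants. Section 5 is a discussion. The lemmas are proved in the Supplementary Materials.

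## 2. Methods

### 2.1 Data structure

We observe $n$ independent copies of $(X,Y)\in\mathbb R^p\times\mathbb R^p$. Let $\rho_{ij}$ and $R_{ij}$ be the population and sample correlations of $X_i$ and $Y_j$. The target is the biclique $B=(I_X,I_Y)$ on which $\rho_{ij}\ne0$. A row or column is *planted* if it belongs to $B$, and *null* otherwise.

### 2.2 Background

For nonempty $U,V\subset[p]$, the gCCA objective for one subgraph is

$$
\frac{\sum_{i\in U,\,j\in V}|R_{ij}|\,1\{|R_{ij}|>\varepsilon\}}{(|U||V|)^\lambda}. \tag{1}
$$

Park et al. take $\lambda\in[1/2,1]$ and search $[0.5,0.9]$ in their simulations. Their greedy algorithm starts from $([p],[p])$ and repeatedly deletes the active row or column with the smallest mean thresholded absolute correlation. It returns the visited pair with the largest value of (1).

We say that *the maximizer recovers $B$* if $B$ uniquely maximizes (1). *The greedy algorithm recovers $B$* if $B$ is visited and uniquely maximizes (1) among the visited pairs.

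### 2.3 Recovery thresholds

Limits are taken as $p\to\infty$, and "w.h.p." means with probability tending to one. We call $\Lambda$ a *sharp threshold* for a procedure and a set of tunings if the following hold for every fixed $\delta\in(0,1)$.

* If $n\rho^2\le(1-\delta)\Lambda$, then w.h.p. no tuning in the set recovers $B$.
* If $n\rho^2\ge(1+\delta)\Lambda$, then some deterministic tuning in the set recovers $B$ w.h.p.

The first statement covers every data-driven choice, including the Kullback–Leibler rule of Park et al.

Write $\beta=1-\lambda$. For $\alpha\in(0,1)$ and $\lambda\in[1/2,1)$, let $r(\alpha,\lambda)$ be the minimum of $(\sqrt\tau-\sqrt s)^2$ over $s,\tau\ge0$ subject to

$$
\tau\ge s+2\beta(1-\alpha),\qquad \beta(1-\tau)\le2\alpha\beta-s,\qquad \lambda s\le\alpha\beta. \tag{2}
$$

The constraints correspond to the three competitors. Section 6.1 shows that the minimizer has $\tau\le1$ and that

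$$
r(\alpha,\lambda)=\begin{cases}
\frac{\beta}{\lambda}\big(1-\sqrt{1-2\lambda(1-\alpha)}\big)^2,&\lambda\le2\alpha,\\[2pt]
\lambda(1-2\alpha),&\lambda>2\alpha,\ \beta(1-2\alpha)\le\alpha,\\[2pt]
\big(\sqrt{1-2\alpha+\alpha/\lambda}-\sqrt{\alpha\beta/\lambda}\big)^2,&\text{otherwise.}
\end{cases} \tag{3}
$$

In particular $r(\alpha,1/2)=(1-\sqrt\alpha)^2$. For $\alpha<1/2$ put $r^*(\alpha)=\inf_{1/2\le\lambda<1}r(\alpha,\lambda)$. The same section shows that $0<r^*(\alpha)\le1-2\alpha$, and that $r^*(\alpha)=(1-\sqrt\alpha)^2$ for $\alpha\le11/27$.

## 3. Theoretical Properties of gCCA

### 3.1 Assumptions

**Assumption A.** $(X,Y)$ is normal with $\Sigma_X=\Sigma_Y=I_p$. For a fixed $\alpha\in(0,1)$, $|I_X|=|I_Y|=k=\lceil p^\alpha\rceil$. We have $|\rho_{ij}|=\rho$ on $I_X\times I_Y$, with arbitrary signs, and $\rho_{ij}=0$ elsewhere.

**Assumption B.** $n>k$.

This model satisfies both assumptions of Park et al., as shown in their supplement. Their second assumption says that null sample correlations sharing a row or column are independent. For standardized normal data it forces $\Sigma_X=\Sigma_Y=I_p$. Indeed, for a null column $j$, $(n-1)E(R_{ij}R_{i'j})$ is the expected sample correlation of $X_i$ and $X_{i'}$, which vanishes only if they are uncorrelated.

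Positive semidefiniteness gives $k\rho^2\le1$, so Assumption B is automatic when $n\rho^2>1$. Signs taken from a Hadamard matrix of order less than $2k$ allow every $\rho\le(2k)^{-1/2}$. The results therefore include cases with $n$ much smaller than $p$.

### 3.2 Theoretical results

Put $N=n-1$, $L=\log p$, $\eta=L^{-3}$, and

$$
\mu=\sqrt N\rho,\quad t=\sqrt N\varepsilon,\quad Z_{ij}=\sqrt NR_{ij},\quad W_{ij}=|Z_{ij}|1\{|Z_{ij}|>t\}.
$$

For a pair $(U,V)$ write

$$
a=|U|,\quad b=|V|,\quad a_1=|U\cap I_X|,\quad b_1=|V\cap I_Y|,\quad x=\frac{a_1b_1}{k^2},\quad y=\frac{a_1b_1}{ab}.
$$

Let $W(U,V)$ be the sum of $W_{ij}$ over $U\times V$, and let $W^0(U,V)$ be the part of that sum outside $B$. Then (1) is proportional to $f(U,V)=W(U,V)/(ab)^\lambda$.

Let $g$ be standard normal, with density $\phi$ and upper tail $\bar\Phi$. Define

$$
m_0=2\phi(t),\qquad m_1=E\big[|\mu+g|1\{|\mu+g|>t\}\big],\qquad F=k^{2\beta}m_1,
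$$

and $M(U,V)=m_1a_1b_1+m_0(ab-a_1b_1)$. The mean $m_1$ increases with $\mu$ and equals $m_0$ at $\mu=0$. For $u\ge t$,

$$
u\bar\Phi(u-\mu)\le m_1\le(1+\mu)e^{-(t-\mu)_+^2/2}. \tag{4}
$$

For $t\ge\mu$ the upper bound follows from $m_1\le2\mu\bar\Phi(t-\mu)+2\phi(t-\mu)$.

Positive constants $c,C$ may change between lines. All lemmas are stated under Assumptions A and B, and they also hold with rows and columns exchanged. We may therefore assume $a\le b$ when bounding $f$.

The first lemma controls block sums uniformly in the cut-off.

**Lemma 1.** *W.h.p., $\max_{i,j}|Z_{ij}-\sqrt N\rho_{ij}|\le3\sqrt L$, and for all $t\in[0,3\sqrt L]$,*

$$
|W(U,V)-M(U,V)|\le\eta M(U,V)+L^{21}(a+b)
$$

*whenever $a\le k^{1/3}$ or $U\subset I_X$. If $a=1$ and $V\in\{I_Y,I_Y^c\}$, the factor $a+b$ may be omitted.*

The next two lemmas bound the competitors of $B$. One keeps the exact constant for thin blocks, and the other covers all shapes.

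**Lemma 2.** *W.h.p., for all $t\geq0$ and all pairs with $a\le k^{1/3}$,*

$$
W(U,V)\le\mu a_1b_1+ab\Big\{1+\sqrt{2\log(ep/b)/a}+\sqrt{8L/b}\Big\}.
$$

**Lemma 3.** *Let $t\in[1,3\sqrt L]$ be deterministic and $\lambda\in[1/2,1]$. Put $\pi_0=e^{-t^2/2}$ and $d=1+p\pi_0$. W.h.p., for all pairs,*

$$
W^0(U,V)/(ab)^\lambda\le L^C\big(p^{2\beta}\pi_0+d^\beta+d^{2\beta}/k\big).
$$

The following lemma turns an approximate bound on the objective into exact recovery.

**Lemma 4.** *Let $t\le3\sqrt L$ and $\beta\in[1/L,1/2]$ be deterministic, with $km_1\ge p^c$ and $m_0=o(m_1)$. Suppose that w.h.p. every maximizer of $f$ satisfies*

$$
f(U,V)\le F\{x^\beta y^\lambda+(1-y)/4+C\eta\}. \tag{5}
$$

*Suppose also that either $\beta\le1/4$, or w.h.p. $f=o(F)$ uniformly over pairs consisting of null rows and null columns. Then the maximizer recovers $B$ w.h.p.*

The last lemma records what it takes for $B$ to beat its competitors.

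**Lemma 5.** *Let $\mu^2\le2L$ and $\bar w=W(B)/k^2$. W.h.p., every $\lambda\in(0,1]$ and $t\ge0$ for which the maximizer recovers $B$ satisfy:*

*(i) $t\le\mu+\sqrt{2\log k}+1$ and $\bar w\le(1+\eta)m_1+L^{21}/k$;*

*(ii) $\bar w\ge(p/k)^{2\beta}\phi(t)$, if $p\phi(t)\ge L^{22}$;*

*(iii) $k^{2\beta}\bar w\ge\{p\phi(u)\}^\beta u^\lambda$, for all $u\ge\max(t,1)$ with $p\phi(u)\ge L^{22}$;*

*(iv) $\bar w^\lambda\ge k^{-\beta}$, if $t\ge1$.*

*Statements (i) and (ii) also hold whenever the greedy algorithm recovers $B$.*

We first treat a fixed exponent.

**Theorem 1.** *Under Assumptions A and B, fix $\lambda\in[1/2,1)$ and let $\varepsilon$ be free. The maximizer has the sharp threshold $\Lambda=2r(\alpha,\lambda)\log p$.*

**Proof sketch.** A null entry survives the cut-off with probability about $p^{-\tau}$, and a planted entry with probability about $p^{-s}$. Lemma 5 forces (2). When (2) holds strictly, Lemmas 1, 3 and 4 exclude every other pair.

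*Proof. Necessity.* Take any sequence of samples in the event of Lemma 5, with tunings that recover $B$. For later use we allow $\lambda\in(0,1]$ to vary. Pass to a subsequence along which

$$
\frac{\mu^2}{2L}\to r',\qquad \frac{t^2}{2L}\to\tau,\qquad \frac{(t-\mu)_+^2}{2L}\to s,
$$

and $\lambda$ converges. In relations between these limits, $\lambda$ and $\beta$ denote limiting values. Clearly $\sqrt{r'}\ge\sqrt\tau-\sqrt s$.

By (i) and (4), $s\le\alpha$ and $\bar w\le p^{-s+o(1)}$. If $\tau<1$, then (ii) gives $\tau\ge s+2\beta(1-\alpha)$. If $\tau\ge1$, then $\tau\ge s+1-\alpha$. In either case

$$
\tau\ge s+\min(1,2\beta)(1-\alpha). \tag{6}
$$

Statement (iv) gives $\lambda s\le\alpha\beta$ when $s>0$, and this is trivial when $s=0$.

Now let $\lambda\ge1/2$. If $\tau<1$, then (iii) with $u=\max(t,1)$ gives $\beta(1-\tau)\le2\alpha\beta-s$. If $\tau\ge1$, the same inequality follows from $\lambda s\le\alpha\beta$. Thus (2) holds, and $r'\ge r(\alpha,\lambda)$ whenever the limit of $\lambda$ lies in $[1/2,1)$.

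*Sufficiency.* Perturb the minimizer in (2) by raising $\tau$ and, if $s>0$, lowering $s$. This gives a pair satisfying (2) strictly, with $(\sqrt\tau-\sqrt s)^2\le(1+\delta/2)r(\alpha,\lambda)$. Set $t=\sqrt{2\tau L}$.

By (4), $m_1\ge p^{-s-o(1)}$. Since $s<\min(\alpha,\tau)$, we have $km_1\ge p^c$ and $m_0=o(m_1)$. Put $F_0=p^{2\alpha\beta-s}$, so that $F\ge p^{-o(1)}F_0$ and $F_0\le k$.

The first strict constraint gives $p^{2\beta}\pi_0\le p^{-c}F_0$. The other two give $d^\beta\le p^{-c}F_0$, and hence $d^{2\beta}/k\le d^\beta$. By Lemma 3,

$$
W^0(U,V)/(ab)^\lambda\le p^{-c}F\quad\text{for all pairs.}
$$

For $a\le b$, Lemma 1 bounds the weight of $(U,V)$ inside $B$ both by $(1+\eta)m_1a_1b_1+2L^{21}b$ and by $2km_1a$. Moreover,

$$
\min(b,km_1a)\le b^\lambda(km_1a)^\beta\le(ab)^\lambda(km_1)^\beta.
$$

The third constraint gives $(km_1)^\beta/F=(k^\beta m_1^\lambda)^{-1}\le p^{-c}$. Since $m_1a_1b_1/(ab)^\lambda=Fx^\beta y^\lambda$, we obtain

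$$
f(U,V)\le F\{(1+\eta)x^\beta y^\lambda+p^{-c}\}.
$$

Lemma 4 completes the proof. ∎

The main result optimizes over both tuning parameters.

**Theorem 2.** *Under Assumptions A and B, let $\lambda\in(0,1]$ and $\varepsilon$ both be free. The maximizer has the sharp threshold*

$$
\Lambda=\begin{cases}
2r^*(\alpha)\log p,&\alpha<1/2,\\[3pt]
\sqrt{(2/e)\log p},&\alpha=1/2,\\[3pt]
\dfrac{4(1-\alpha)^2}{2\alpha-1}\log\log p,&\alpha>1/2.
\end{cases}
$$

**Proof sketch.** For $\alpha\ge1/2$ the best $\beta$ tends to zero. The whole matrix has value about $p^{2\beta}m_0$, which favors small $\beta$. The best star has value about $p^\beta(e\beta)^{-1/2}$, which prevents $\beta$ from being too small. The threshold is the point at which $F$ can first exceed both.

*Proof. The case $\alpha<1/2$.* Sufficiency follows from Theorem 1. For necessity, take limits as in that proof and suppose $r'<r^*(\alpha)$. A limit of $\lambda$ in $[1/2,1)$ has already been excluded. If the limit is below $1/2$, then (6) and $s\le\alpha$ give

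$$
\sqrt{r'}\ge\sqrt{s+1-\alpha}-\sqrt s\ge1-\sqrt\alpha,
$$

a contradiction.

If the limit is one, then $s=0$ and $\tau\le r'<1-2\alpha$. Choose $\tau'\in(r',1-2\alpha)$ and $u=\sqrt{2\tau'L}$. Then $p\phi(u)\ge k^2u$, so Lemma 5(iii) gives $\bar w\ge u$. This contradicts $\bar w\le(1+\eta)(1+\mu)+o(1)$.

*Necessity for $\alpha\ge1/2$.* Suppose $\mu\le\nu:=\sqrt{(1-\delta)\Lambda}$, and take a recovering sequence as before. Now $r'=0$, so $\tau=s$. By (6), $\beta\to0$, and then $\lambda s\le\alpha\beta$ gives $t^2=o(L)$.

Hence $m_1\ge m_0=p^{-o(1)}$. With $\sigma=(t-\nu)_+$, Lemma 5(i), monotonicity in $\mu$ and (4) give

$$
\bar w\le(1+o(1))\nu e^{-\sigma^2/2}. \tag{7}
$$

Combining this with (ii) and $t\le\nu+\sigma$ gives

$$
2(1-\alpha)\beta L\le\nu^2/2+\nu\sigma+O(\log\nu). \tag{8}
$$

By (iv) and (7), $\sigma^2\le C(\beta L+\log\nu)$. Together with (8), this gives $\sigma=O(\nu)$ and $\beta L=O(\nu^2)$. Thus $\beta t^2=O(\nu^4/L)$.

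We next check that $t\le\beta^{-1/2}\le\sqrt L$ eventually. For $\alpha>1/2$ we have $\beta t^2\to0$. For $\alpha=1/2$ we have $\beta t^2=O(1)$, so (iii) with $u=\max(t,1)$ gives $\bar w\ge c$. Then $\sigma^2=O(\log\nu)$ by (7), and (8) yields

$$
\beta L\le(1+o(1))\nu^2/2\qquad(\alpha=1/2). \tag{9}
$$

Hence $\beta t^2\le1/e+o(1)$ in this case. Finally, if $\beta<1/L$, then (iii) with $u=\sqrt L$ gives $\bar w\ge c\sqrt L$, contrary to (7).

We may therefore take $u=\beta^{-1/2}$ in (iii). This gives

$$
(k^2/p)^\beta\,\nu e^{-\sigma^2/2}\ge(1-o(1))(e\beta)^{-1/2}. \tag{10}
$$

For $\alpha=1/2$, (9) and (10) imply $\nu^4\ge(1-o(1))2L/e$, a contradiction.

For $\alpha>1/2$ put $\gamma=2\alpha-1$. Since $\beta=O(L^{-1}\log L)$, taking logarithms in (10) gives $2\gamma\beta L\ge\sigma^2+(1-o(1))\log L$. Substituting in (8),

$$
(1-o(1))\frac{1-\gamma}{\gamma}\log L\le\nu^2+2\nu\sigma-\frac{1-\gamma}{\gamma}\sigma^2\le\frac{\nu^2}{1-\gamma}.
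$$

Thus $\nu^2\ge(1-o(1))\Lambda$, again a contradiction.

*Sufficiency for $\alpha\ge1/2$.* We choose tunings with $\beta L\to\infty$, $\beta\log L\to0$, $\beta t^2=O(1)$, and

$$
p^{2\beta}m_0=o(F),\qquad p^\beta(e\beta)^{-1/2}\le(1-c)F. \tag{11}
$$

For $\alpha=1/2$, fix $\theta>1$ with $\theta^4<1+\delta$, and take $\beta=1/(e\Lambda)$ and $t=\theta\sqrt\Lambda$. Then $\beta L=\Lambda/2$, so $p^\beta m_0\to0$. Also $m_1\ge(1-o(1))\theta\sqrt\Lambda$ by (4), while $(e\beta)^{-1/2}=\sqrt\Lambda$. This proves (11).

For $\alpha>1/2$, take

$$
\beta=\frac{\alpha\log L}{\gamma L},\qquad t^2=\frac{\log L}{\gamma}.
$$

Then $\Lambda=(1-\gamma)^2t^2$, and (4) gives $m_1\ge L^{-\gamma/2+c}$. With $\omega=(4\alpha-1)/(2\gamma)$ we get $F\ge L^{\omega+c}$. Both $p^{2\beta}m_0$ and $p^\beta\beta^{-1/2}$ are at most $L^\omega$, so (11) holds.

Put $a_0=L^{25}/m_0$. In both cases $a_0=p^{o(1)}$ and $a_0^\beta=O(1)$. Suppose first that $a\le\min(b,a_0)$. Lemma 2 gives

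$$
f(U,V)\le\mu(ak)^\beta+(ap)^\beta+b^\beta\sqrt{2\log(ep/b)}+\sqrt{8L}.
$$

The maximum of the third term over real $b$ is $(ep)^\beta(e\beta)^{-1/2}$. The second and fourth terms are $o(p^\beta\beta^{-1/2})$. The first is $o(F)$, because $\mu\le t+2m_1$ by (4), $t=O(\beta^{-1/2})$, and both $(k/p)^\beta$ and $k^{-\beta}$ tend to zero. Hence $f(U,V)\le(1-c)F$. As $f(B)=(1+o(1))F$, such a pair is not a maximizer.

Now suppose $a_0<a\le b$. Split $U$ into at most $1+2a/k^{1/3}$ sets of size at most $k^{1/3}$. Since $M(U,V)\ge m_0ab$, Lemma 1 gives

$$
W(U,V)\le(1+\eta)M(U,V)+2L^{21}b(1+a/k^{1/3})\le(1+2\eta)M(U,V). \tag{12}
$$

Finally, $M(U,V)/(ab)^\lambda\le Fx^\beta y^\lambda+p^{2\beta}m_0(1-y)$. So (11) implies (5), and Lemma 4 applies. ∎

The next theorem concerns the greedy algorithm itself.

**Theorem 3.** *Suppose Assumptions A and B hold, and fix $\delta\in(0,1)$.*

*(a) If $n\rho^2\ge2(1+\delta)(1-\sqrt\alpha)^2\log p$, then the greedy algorithm with $\lambda=1/2$ and $\varepsilon=\sqrt{2\log p/(n-1)}$ recovers $B$ w.h.p.*

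*(b) Fix $\lambda_0\in[1/2,1)$. If*

$$
n\rho^2\le2(1-\delta)\Big(\sqrt{\alpha+2(1-\lambda_0)(1-\alpha)}-\sqrt\alpha\Big)^2\log p,
$$

*then w.h.p. it fails for all $\varepsilon$ and all $\lambda\in(0,\lambda_0]$.*

*The bounds match at $\lambda_0=1/2$. For $\alpha\le11/27$ this common threshold equals that of Theorem 2.*

*Proof.* (a) At $\lambda=1/2$ and $\tau=1$, every $s<\alpha$ satisfies (2) strictly. Taking $s$ close to $\alpha$, the proof of Theorem 1 shows that $B$ is the unique maximizer. It remains to show that $B$ is visited.

By Lemma 1, each row and column has weight at most $D=L^{22}$ outside $B$. Each planted row and column has weight at least $T=km_1/2>2D$ inside $B$.

Suppose the algorithm deletes a planted row while $(U,V)$ strictly contains $B$. Then every active row and column has mean at least $T/b$. A null row has mean at most $D/b$, so $U=I_X$ and $b>k$. The active null columns then have total weight at least

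$$
(b-k)kT/b\ge\min(k,b-k)\,T/2.
$$

Their total weight is at most $\min(k,b-k)D$, a contradiction. The argument for a planted column is symmetric.

(b) The inequalities $s\le\alpha$ and (6) used only Lemma 5(i) and (ii). They give $\sqrt{r'}\ge\sqrt{s+2(1-\lambda_0)(1-\alpha)}-\sqrt s$, and the right side decreases in $s$. ∎

Two remarks, proved in Section 6.7, help to interpret the thresholds.

**Remark 1.** With the tunings constructed in Theorems 1 and 2, the maximizer can be found w.h.p. in polynomial time. Sort the rows and columns by decreasing sums, and maximize (1) over pairs of initial segments.

**Remark 2.** The thresholds come from the normalization in (1). If $k$ is known and $n\rho^2\ge2$, then maximizing $\sum|R_{ij}|$ over $k\times k$ blocks recovers $B$ w.h.p. for every $\alpha$.

## 4. Numerical Illustration

The table evaluates $2r(\alpha,\lambda)$, the coefficient of $\log p$ in Theorem 1, from formula (3).

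| | $\lambda=0.5$ | $\lambda=0.7$ | $\lambda=0.9$ |
|---|---|---|---|
| $\alpha=0.25$ | 0.500 | 0.700 | 0.900 |
| $\alpha=0.45$ | 0.217 | 0.232 | 0.180 |
| $\alpha=0.75$ | 0.036 | 0.032 | 0.015 |

Small bicliques favor $\lambda=1/2$, and large ones favor $\lambda$ near one. Between these cases the dependence need not be monotone. At $\alpha=0.45$, the middle value of $\lambda$ is worse than either end.

## 5. Discussion

In the normal model, the polynomial sample size condition for gCCA can be lowered to a logarithmic one. The best possible threshold for the maximizer of (1) changes order at $k=\sqrt p$. For $\alpha\le11/27$ the greedy algorithm attains it, with a tuning that uses neither $k$ nor $\rho$.

The lower bounds apply to any guarantee for these procedures over a class containing our model. The upper bounds are proved only for one square biclique with correlations of equal magnitude, and we do not show that the Kullback–Leibler rule selects a successful $\lambda$. All results are asymptotic, and convergence on the $\log\log p$ scale is likely to be slow.

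We have not determined the sharp threshold of the greedy algorithm for $\lambda>1/2$. Its path may miss the stars that defeat the maximizer, so the lower bound that applies to it is Theorem 3(b).

## 6. Supplementary Materials

We use Bernstein's inequality and Gaussian concentration for Lipschitz functions (Boucheron et al., 2013). We also use that the singular values of an $N\times h$ standard normal matrix, $h\le N$, lie within $\sqrt h+u$ of $\sqrt N$ with probability at least $1-2e^{-u^2/2}$ (Davidson and Szarek, 2001).

After centering and a rotation, the data are matrices $\mathbf X,\mathbf Y$ with $N$ independent mean-zero rows and columns $\mathbf x_i,\mathbf y_j$. Then $R_{ij}=\langle\mathbf x_i,\mathbf y_j\rangle/(\|\mathbf x_i\|\|\mathbf y_j\|)$.

### 6.1 Proof of formula (3) and the properties of $r^*$

Put $A=1-2\alpha$ and

$$
s_1=\beta\{1-2\lambda(1-\alpha)\}/\lambda,\qquad s_2=A\beta^2/\lambda,\qquad s_3=\alpha\beta/\lambda\ge s_1.
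$$

For $s\in[0,s_3]$, the best $\tau$ is $s+2\beta(1-\alpha)$ if $s\le s_1$, and $A+s/\beta$ otherwise. Differentiation shows that $\sqrt\tau-\sqrt s$ decreases up to $\max(s_1,s_2)$ and increases afterwards.

We have $s_1\ge s_2$ exactly when $\lambda\le2\alpha$, and then $s_1\ge0$. Otherwise $s_2>0$, and $s_2\le s_3$ exactly when $\beta A\le\alpha$. Substituting $s_1$, $s_2$ or $s_3$ gives (3). In each case $\tau=A+s/\beta\le A+\alpha/\lambda\le1$.

For $\alpha<1/2$, the second constraint alone gives $r\ge\lambda A$. Letting $\lambda\to1$ in (3) gives $r^*\le A$.

The function $r$ is continuous in $\lambda$, and its second expression is increasing. So is the third, where $\tau-s=1-\alpha$ and $s$ decreases. With $v=\sqrt{1-2\lambda(1-\alpha)}$, the first expression is $(A+v^2)(1-v)/(1+v)$. Its derivative in $v$ has the sign of $v-v^2-v^3-A\le5/27-A$. Since $v$ decreases in $\lambda$, $r$ is nondecreasing in $\lambda$ when $\alpha\le11/27$. ∎

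### 6.2 A coupling for strips of rows

Fix a partition of $I_X$ into at most $2L^{12}$ classes of size at most $k/L^{12}$. Let $\mathcal H$ consist of these classes and all nonempty subsets of $[p]$ of size at most $k^{1/3}$. We construct matrices $G^H$, each with independent standard normal entries, such that w.h.p.

$$
|Z_{ij}-\sqrt N\rho_{ij}-G^H_{ij}|\le\zeta:=L^{-5}\qquad\text{for all }H\in\mathcal H,\ i\in H,\ j\in[p]. \tag{13}
$$

No independence between different $H$ is needed.

Let $h=|H|$, and let $\Sigma_H$ consist of the rows of $\Sigma_{XY}$ in $H$. Write $\mathbf Y=\mathbf X_H\Sigma_H+\mathbf E$. Here $\mathbf E$ is independent of $\mathbf X_H$ and has independent rows with covariance $I-\Sigma_H^\top\Sigma_H$.

Put $S=(\mathbf X_H^\top\mathbf X_H/N)^{1/2}$. The matrix $Q=\mathbf X_HS^{-1}/\sqrt N$ has orthonormal columns. Hence $\mathbf E'=Q^\top\mathbf E$ is independent of $\mathbf X_H$ and has independent rows with the same covariance. With an independent $h\times h$ standard normal matrix $\Gamma$, the matrix $G^H=\mathbf E'+\Gamma\Sigma_H$ is standard normal, and

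$$
\frac{\mathbf X_H^\top\mathbf Y}{\sqrt N}-\sqrt N\Sigma_H-G^H=\sqrt N(S^2-I)\Sigma_H+(S-I)\mathbf E'-\Gamma\Sigma_H.
$$

The columns of $\Sigma_H$ have norm at most $\rho\sqrt h\le\sqrt{h/k}$. Let $1\le\xi=o(k)$. The following bounds hold outside an event of probability $Cp^2e^{-\xi}$.

* Each entry of the first term is a normalized sum of centered products of normals. By Bernstein's inequality it is at most $C\sqrt{h\xi/k}$ in absolute value.
* The entries of the third term are normal and obey the same bound.
* We have $\|S-I\|\le C\sqrt{(h+\xi)/N}$. Conditioning on $\mathbf X_H$ bounds the entries of the second term by $C\sqrt{(h+\xi)\xi/N}$.
* Normalizing the columns multiplies an entry of size at most $\mu+C\sqrt\xi$ by $1+O(\sqrt{\xi/N})$.

As $N\ge k$, the total error is at most $C\sqrt{(h+\xi)\xi/k}$. Take $\xi=4L$ for the classes and $\xi=(h+3)L$ for the small sets. A union bound gives (13).

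### 6.3 Proofs of Lemmas 1 and 2

The entrywise bound in Lemma 1 follows from (13) for singletons and the normal tail bound.

Given $t$, choose $t_0\in\zeta\mathbb Z$ with $t_0\le t<t_0+\zeta$. Put $\psi^\pm(z)=(|z|\pm\zeta)1\{|z|>t_0\mp2\zeta\}$. By (13), $W_{ij}$ lies between the two values $\psi^\pm(\sqrt N\rho_{ij}+G^H_{ij})$. Also,

$$
\psi^+(z)-\psi^-(z)\le2\zeta1\{|z|>t\}+(t+3\zeta)1\{\big||z|-t\big|\le3\zeta\}.
$$

Let $z=g$ or $z=\mu+g$, and let $m$ be $m_0$ or $m_1$ accordingly. The hazard rate of $|z|$ at $u$ is at most $2(1+u)$, and $(1+t)P(|z|>t)\le Cm$. Therefore $E\psi^\pm(z)=(1+O(\zeta\sqrt L))m$.

Suppose $\mu\le L^4$. All weights are at most $K=2L^4$, so we may truncate $\psi^\pm$ at $K$. This changes each mean by at most $p^{-2}$. By Bernstein's inequality, a sum of independent variables in $[0,K]$ with total mean $M'$ is within $\eta M'/4+CK\xi/\eta$ of $M'$, with probability at least $1-2e^{-\xi}$.

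Apply this with $\xi=3(a+b)L$. Use $H=U$ for small sets, and the containing class for subsets of a class. There are at most $p^{a+b}$ pairs of given sizes and $O(L^6)$ grid points, so a union bound gives the claim with additive error $CL^8(a+b)$. Summing over the classes covers every $U\subset I_X$. For $a=1$ and $V\in\{I_Y,I_Y^c\}$, the choice $\xi=3L$ suffices.

If $\mu>L^4$, every weight inside $B$ is $(1+o(\eta))m_1$ by the entrywise bound. The argument is then needed only for the other entries. This proves Lemma 1.

For Lemma 2, the sum $\sum_{U\times V}|G^U_{ij}|$ is $\sqrt{ab}$-Lipschitz and has mean $ab\sqrt{2/\pi}$. It exceeds its mean by $\sqrt{2ab\xi}$ with probability at most $e^{-\xi}$. Take $\xi=b\log(ep/b)+4aL$, sum over the at most $p^a(ep/b)^b$ pairs of each size, and apply (13). ∎

### 6.4 Proof of Lemma 3

Nonzero weights outside $B$ lie in $[1,3\sqrt L]$, so it suffices to count them. By Lemma 1, each row and column contains at most $D=\lceil L^{22}d\rceil$ of them.

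Let $h=\lfloor k/L^3\rfloor$. W.h.p., every set of $h$ columns of $\mathbf X$, or of $\mathbf Y$, has operator norm at most $\sqrt N(1+3/L)$, and every column has norm at least $\sqrt N(1-1/L)$. Condition on an $\mathbf X$ with these properties.

Fix $U$. For $j\notin I_Y$, let $D_j$ count the $i\in U$ with $|\langle\mathbf x_i,\mathbf y_j\rangle|>t(1-1/L)^2\sqrt N$. The $D_j$ are independent, and on the above event they dominate the true counts.

For $\ell\le h$ given rows, sum the inner products with each of the $2^\ell$ choices of sign. The normal tail bound and $t^2\le9L$ show that all $\ell$ rows are counted with probability at most $(C_1\pi_0)^\ell$, for an absolute constant $C_1$. We now use factorial moments, as in Schmidt et al. (1995). For integers $m\ge m_*:=e^2C_1a\pi_0+4L$ and $\ell=\min(m,h)$,

$$
P(D_j\ge m)\le\binom a\ell(C_1\pi_0)^\ell\Big/\binom m\ell\le e^{-\min(m,h)}.
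$$

Let $T_j=\min(D_j,D)$ if this is at least $m_*$, and $T_j=0$ otherwise. Put $\kappa=1+\min(a,D)/h$. Each possible nonzero value $m$ of $T_j$ satisfies $m/\kappa\le\min(m,h)$ and $\min(m,h)\ge4L$. Hence $Ee^{T_j/(2\kappa)}\le1+1/p$, and

$$
P\Big(\sum_{j\notin I_Y}T_j>6\kappa aL\Big)\le ep^{-3a}.
$$

A union bound over $U$ shows that every $U\times(V\setminus I_Y)$ has at most $bm_*+6\kappa aL$ nonzero entries. By the transposed statement, $(U\setminus I_X)\times(V\cap I_Y)$ has at most $Ca(b_1\pi_0+L)+6(1+k/h)b_1L$.

The total is also at most $aD$. For $a\le b$ it is therefore at most

$$
L^C\{\pi_0ab+\min(b,aD)+a\min(a,D)/k\}.
$$

To finish, use $\min(b,aD)\le(ab)^\lambda D^\beta$ and $a\min(a,D)\le a^{2\lambda}D^{2\beta}\le(ab)^\lambda D^{2\beta}$. ∎

### 6.5 Proof of Lemma 4

We separate small from large overlaps, as Butucea et al. (2015) do for the scan.

Let $(U,V)$ be a maximizer. By Lemma 1, $f(B)=(1+O(\eta))F$, so (5) gives $x^\beta y^\lambda+(1-y)/4\ge1-O(\eta)$. As $y^\lambda\le(1+y)/2$, we get $1-y=O(\eta)$. It follows that $1-x=O(\eta/\beta)=o(\beta)$.

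Put $U^+=U\setminus I_X$ and $U^-=I_X\setminus U$, and define $V^\pm$ likewise. Then $z^\pm:=|U^\pm|+|V^\pm|=o(\beta k)$. Since weights are nonnegative,

$$
\begin{aligned}
W(U,V)-W(B)\le{}&-W(U^-,I_Y)-W(I_X,V^-)+W(U^-,V^-)\\
&+W(U^+,I_Y)+W(I_X,V^+)+W(U^+,V^+).
\end{aligned} \tag{14}
$$

By Lemma 1, $W(U^-,V^-)\le2m_1(z^-)^2+L^{21}z^-$. The first line is therefore at most $-(1-o(\beta))km_1z^-$. The next two terms are $o(km_1z^+)$. So is the last under either hypothesis, because $f(U^+,V^+)\le2F$ and

$$
W(U^+,V^+)\le\frac{f(U^+,V^+)}{F}\Big(\frac{z^+}{k}\Big)^{2\lambda-1}km_1z^+
$$

when both sets are nonempty.

Finally, $\log(ab/k^2)\ge(z^+-z^-)/k-(z^++z^-)^2/k^2$. Combining these bounds,

$$
\log\frac{f(U,V)}{f(B)}\le-(1-o(1))\frac{\beta z^-+\lambda z^+}{k}.
$$

A maximizer must therefore have $z^+=z^-=0$. ∎

### 6.6 Proof of Lemma 5

(i) By (13), w.h.p. a fixed planted row has $|Z_{ij}|\le\mu+\sqrt{2\log k}+1$ for all $j\in I_Y$. If $t$ is larger, this row has zero weight in $B$, and deleting it does not decrease $f$. The greedy algorithm, if it visits $B$, also deletes a row or column of weight zero next. This proves the bound on $t$. Thus $t\le3\sqrt L$, and Lemma 1 bounds $\bar w$.

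(ii) If $p\phi(u)\ge L^{22}$, Lemma 1 shows that every row has weight at least $p\phi(u)$ at cut-off $u$. Taking $u=t$ gives $f([p],[p])\ge p^{2\beta}\phi(t)$. Both procedures compare this value with $f(B)=k^{2\beta}\bar w$.

(iii) Take one row and its entries above $u$, with total weight $T\ge p\phi(u)$. There are at most $T/u$ of them, so this star has value at least $T^\beta u^\lambda$.

(iv) Some planted row has weight $T\ge k\bar w$ in $B$, carried by at most $T$ entries. Its star has value at least $T^\beta$. Hence $k^{2\beta}\bar w\ge(k\bar w)^\beta$. ∎

### 6.7 Proofs of Remarks 1 and 2

For each $i$, the weights $W_{ij}$ with $j\notin I_Y$ are independent, with a common law that does not depend on $i$. Each is nonzero with probability at most $2e^{-t^2/2}$, by the spherical cap bound (Ball, 1997). Truncate at $3\sqrt L$ and apply Bernstein's inequality. W.h.p. all the sums $W(\{i\},I_Y^c)$ are within $L^2\sqrt d$ of a common value, where $d=1+pe^{-t^2/2}$.

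Our tunings satisfy $L^2\sqrt d=o(km_1)$. In Theorem 1 this follows from $d^\beta\le p^{-c}F_0$. For $\alpha=1/2$ it follows from $d\le pe^{-c\sqrt L}$, and for $\alpha>1/2$ from $km_1\ge p^{\alpha-o(1)}$. By Lemma 1, the planted rows therefore have the $k$ largest sums. The same holds for columns, which proves Remark 1.

For Remark 2 take $t=0$. Then $m_1\ge\mu\ge1$ and $m_0\le0.8m_1$. Inequality (12) holds for all $k\times k$ blocks, so a heaviest one has $1-x=O(\eta)$ and $z:=z^+=z^-=O(\eta k)$. By (14) and Lemma 1,

$$
W(U,V)-W(B)\le-(0.2-o(1))km_1z+2(\mu+3\sqrt L)z^2.
$$

The right side is negative unless $z=0$. ∎
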